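\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\bzero}{\boldsymbol 0}
\newcommand{\bone}{\boldsymbol 1}
\newcommand{\binfty}{\boldsymbol\infty}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vto}{\stackrel{v}{\rightarrow}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\title[Hidden domains of attraction with componentwise norming]{Hidden domains of attraction with componentwise norming: limit laws and universality}
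\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hidden regular variation, domain of attraction, joint exceedances, spectral measure, universal distribution.}

\begin{document}

\begin{abstract}
The hidden domain of attraction of Mitra and Resnick models the joint tail of two risks that share one centering and one scaling. We allow any number of risks, each with its own affine norming, and assume no regular variation. For non-decreasing thresholds we find all non-degenerate limit laws and their domains of attraction. Monotonicity cannot be dropped: without it, one distribution is attracted to every law. For norming by translations that tend to infinity in vanishing steps, we characterize the limits without mass at infinity. They have a scaling property in dimension two, but need not have one in higher dimensions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

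Insurance, finance and flood protection all need the probability that several risks are large at once. If the components of a risk vector $X=(X^1,\dots,X^d)$ are asymptotically independent, the classical extreme value limit gives this event no mass. One then looks for a second limit in the region where every component is large. Hidden regular variation \cite{LT,Res} provides such a limit for heavy tails.

Mitra and Resnick \cite{MR} extended this idea to other tails. For $d=2$, their \emph{hidden domain of attraction} (HDA) requires scalars $b_n$ and $c_n>0$ with
\begin{equation}\label{eq:MR}
nP\big[(X-b_n\bone)/c_n\in\cdot\,\big]\vto\nu^0
\end{equation}
on $(0,\infty]^2$ or $(-\infty,\infty]^2$. Their structure theorem \cite[Propositions 2.3 and 2.5]{MR} states that \eqref{eq:MR} is equivalent to standard regular variation of a transform of $X$. It describes $\nu^0$ by an extreme value index and a spectral probability measure.

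That theorem relies on the common norming. Univariate theory applied to $X^1\wedge X^2$ shows that the constants vary regularly, and the scaling of $\nu^0$ follows. If each component has its own norming, the minimum is of no help. Neither are the marginal tails, compared with which the joint tail is negligible. We study this general relation,
\begin{equation}\label{eq:hda}
nP\Big[X>b_n,\ \frac{X-b_n}{c_n}\in\cdot\,\Big]\Rightarrow\mu\qquad\text{on }[0,\infty]^d .
\end{equation}
Here $d\ge2$, the thresholds $b_n\in\R^d$ and the scales $c_n\in(0,\infty)^d$ are vectors, and $\mu$ is a probability measure carried by $(0,\infty]^d$. We prove the following.

\begin{enumerate}[(1)]
\item If the thresholds are non-decreasing, the non-degenerate limits are exactly the laws obtained by running a componentwise affine flow for an exponential time from a random point on the boundary of the orthant (Theorem \ref{thm:structure}). Each component has its own index. Every such law is the hidden limit of an asymptotically independent vector.
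\item In the same setting we determine the domain of attraction of each limit, and we say exactly when the norming is forced to vary regularly (Theorem \ref{thm:doa}).
\item Without monotonicity there is no structure theorem. One asymptotically independent vector with exponential margins satisfies \eqref{eq:hda} for \emph{every} $\mu$, along the full sequence of integers (Theorem \ref{thm:universal}).
\item For norming by translations with $b_n\to\binfty$ and $b_{n+1}-b_n\to\bzero$, we characterize the vague limits on $(-\infty,\infty]^d$ that have no mass at infinity (Theorem \ref{thm:steps}). Such steps force a scaling property if and only if $d=2$.
\end{enumerate}
For common norming our results give the theorem of \cite{MR} in every dimension in the Fr\'echet and Gumbel cases. In the Weibull case they correct it: the transformation used there loses information, and the stated equivalence fails (Example \ref{ex:weibull}).

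Unequal normings of joint tails have been studied under hypotheses that already contain a scaling property. Wadsworth and Tawn \cite{WT} let the thresholds grow as different powers. Charpentier and Juri \cite{CJ} find bivariate limit copulas along regularly varying curves. Lindskog, Resnick and Roy \cite{LRR} and Basrak, Milin\v cevi\'c and Molchanov \cite{BMM} work with a prescribed scaling action, and \cite{LRR} warns that convergence of types can fail on subcones. Hashorva \cite{Has} asks for the same limit along all diverging thresholds. In contrast, \eqref{eq:hda} involves one sequence of normings, and the scaling has to be deduced.

Result (1) is a joint exceedance version of the theorem of Balkema and de Haan \cite{BdH} and Pickands \cite{Pic}. For exceedance in at least one component see \cite{RSW}. Multivariate residual life times are also the subject of Balkema and Qi \cite{BQ}. We have not been able to consult that paper, so we claim no priority for the bivariate list of limit laws or for Proposition \ref{prop:bivariate}. The use of one-parameter symmetry groups and of interpolated normings comes from \cite{BE,MS}. Result (3) is modelled on Doeblin's universal laws \cite{Doe}, for which convergence holds only along subsequences.

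\subsection{Outline}
Section \ref{sec:notation} fixes notation. Section \ref{sec:increasing} treats non-decreasing thresholds: first the limits, then their domains of attraction, then examples. Section \ref{sec:general} treats thresholds that need not be monotone. Section \ref{sec:conclusion} lists what remains open.

\subsection{Notation}\label{sec:notation}
Superscripts denote components. Operations and inequalities between vectors are componentwise, so $x>y$ means $x^j>y^j$ for all $j$. The unit vectors are $e_1,\dots,e_d$ and $|\cdot|$ is the Euclidean norm. Put
\[
\K=[0,\infty]^d,\qquad \E^0=(0,\infty]^d,\qquad \F=(-\infty,\infty]^d .
\]
Weak and vague convergence are written $\Rightarrow$ and $\vto$. The space of Radon measures on $\F$ is $M_+(\F)$, and $\mu(f)=\int f\,d\mu$. The letter $C$ denotes constants that may change from line to line.

Let $\cA$ be the semigroup of maps $x\mapsto\alpha x+\beta$ with $\alpha\in(0,\infty)^d$ and $\beta\in[0,\infty)^d$, topologized by $(\alpha,\beta)$. It acts continuously on $\K$. For $\theta=(\gamma,\sigma)$ in $\cP=\R^d\times[0,\infty)^d$ define the flow
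\[
g^\theta_t x=e^{\gamma t}x+\sigma\int_0^te^{\gamma u}\,du\qquad(t\in\R).
\]
For $t\ge0$ we have $g_t^\theta=g_1^{t\theta}\in\cA$. The map $\theta\mapsto g_1^\theta$ is a homeomorphism of $\cP$ onto $\cA$, and we write $\log$ for its inverse.

\section{Hidden domain of attraction with non-decreasing thresholds}\label{sec:increasing}

In this section $\mu$ is a probability measure on $\K$ with $\mu(\E^0)=1$. It may charge points with infinite coordinates. It is determined by its survival function $T(x)=\mu((x,\binfty])$, $x\in[0,\infty)^d$.

\begin{defn}\label{def:hda}
A random vector $X$ in $\R^d$ belongs to the hidden domain of attraction $\cD(\mu)$ if \eqref{eq:hda} holds for some $c_n>\bzero$ and $b_1\le b_2\le\cdots$. We then write $A_nx=b_n+c_nx$. We call $\mu$ \emph{non-degenerate} if each of its marginals has at least two points of support in $(0,\infty)$.
\end{defn}

\begin{rem}
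The standard case of \cite{MR} satisfies Definition \ref{def:hda}. Take both thresholds equal to the $(1-1/n)$-quantile of $X^1\wedge X^2$ and restrict \eqref{eq:MR} to the corresponding quadrant. The boundary of this quadrant is a null set, because the minimum has a continuous limit.
\end{rem}

We assume nothing about the margins of $X$. The next lemma lets us add the usual first order assumptions to our constructions.

\begin{lem}\label{lem:hide}
Let $Y$ take values in $(0,\infty)^d$, with $E|Y|^\alpha<\infty$ for some $\alpha>0$. Put $p=1/(1+d^2)$. There is a multivariate regularly varying vector $X$, with identically distributed and asymptotically independent components, such that $P[X\in\cdot\,]=pP[Y\in\cdot\,]$ on $(0,\infty)^d$.
\end{lem}

\begin{proof}
Let $\Pi$ be Pareto with index $\alpha$. Independently of $(Y,\Pi)$, choose $X$ uniformly among the $1+d^2$ vectors $Y$, $Y^ie_j$ $(i\ne j)$ and $\Pi e_j$. The margins are equal. Since $P[|Y|>t]=o(t^{-\alpha})$, the vector $X$ is regularly varying with limit measure on the axes.
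\end{proof}

\subsection{Semi-parametric structure of $\mu$}\label{sec:structure}

Call $\theta\in\cP$ a \emph{generator} of $\mu$ if
\begin{equation}\label{eq:gen}
T\circ g^\theta_t=e^{-t}\,T\qquad(t\ge0).
\end{equation}
Let $\Theta(\mu)$ be the set of generators. For $\sigma\ne\bzero$ put
\[
\aleph_\theta=\Big\{w\in\K:\ \min_{j:\,\sigma^j>0}w^j=0,\ \text{ and }w^j>0\text{ whenever }\sigma^j=0\Big\}.
\]
Throughout, $\tau$ is a standard exponential random variable.

\begin{thm}\label{thm:structure}
For non-degenerate $\mu$ the following are equivalent.
\begin{enumerate}[(i)]
\item $\cD(\mu)$ is not empty.
\item $\mu$ has a generator.
\item There are $\theta=(\gamma,\sigma)\in\cP$ with $\sigma\neq\bzero$ and a random element $W$ of $\aleph_\theta$, independent of $\tau$, such that $\mu$ is the law of
\begin{equation}\label{eq:rep}
g^\theta_\tau W=e^{\gamma\tau}W+\sigma\int_0^\tau e^{\gamma u}\,du .
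\end{equation}
\item $\cD(\mu)$ contains a multivariate regularly varying vector with identically distributed and asymptotically independent components.
\end{enumerate}
\end{thm}

We prepare the proof with two lemmas and a proposition. For $\gamma=\bzero$ and $\sigma=\bone$, the first lemma is the known description of laws with multivariate lack of memory \cite{GM}.

\begin{lem}\label{lem:polar}
For any $\mu$, we have $\theta\in\Theta(\mu)$ if and only if $\mu$ has the representation in Theorem \ref{thm:structure}(iii) with this $\theta$. The law $S_\theta$ of $W$ is determined by $\mu$ and $\theta$.
\end{lem}

We call $S_\theta$ the \emph{hidden spectral measure} belonging to $\theta$.

\begin{proof}
Write $g_t=g_t^\theta$. The definition of $\aleph_\theta$ gives
\begin{equation}\label{eq:cross}
g_rw\in\E^0\iff r>0\qquad(w\in\aleph_\theta,\ r\in\R).
\end{equation}
Let $Z=g_\tau W$ and $x\ge\bzero$. The event $\{Z>g_tx\}=\{g_{\tau-t}W>x\}$ is contained in $\{\tau>t\}$. Lack of memory of $\tau$ now gives \eqref{eq:gen}. By \eqref{eq:cross}, $\tau$ and $W$ are functions of $Z$, which proves uniqueness.

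Conversely, assume \eqref{eq:gen} and let $Z$ have law $\mu$. Since $T(g_t\bzero)=e^{-t}$, we have $\sigma\ne\bzero$. For $x\in\E^0$ let $\rho(x)=\sup\{t\ge0:x>g_t\bzero\}$. Then $\{\rho>t\}=g_t\E^0$, so $\rho(Z)$ is standard exponential. Where $\rho<\infty$, the point $\pi(x)=g_{-\rho(x)}x$ lies in $\aleph_\theta$, and $\pi\circ g_t=\pi$. By \eqref{eq:gen}, $\mu(g_t\,\cdot)=e^{-t}\mu$ on $\E^0$. Hence
\[
P[\rho(Z)>t,\ \pi(Z)\in\cdot\,]=e^{-t}P[\pi(Z)\in\cdot\,].
\]
Take $\tau=\rho(Z)$ and $W=\pi(Z)$.
\end{proof}

\begin{lem}\label{lem:types}
\begin{enumerate}[(a)]
\item Let $\mu$ be non-degenerate, let $Z_k$ be random elements of $\K$ and let $G_k\in\cA$. If the laws of $Z_k$ and of $G_kZ_k$ both converge weakly to $\mu$, then $G_k\to\id$.
\item Let $T_k,T_k'$ be survival functions of finite measures on $\K$ that converge weakly to $\mu$. If $T_k\circ G_k=e^{-r_k}T_k'$, $G_k\to G$ in $\cA$ and $r_k\to r\in\R$, then $T\circ G=e^{-r}T$.
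\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix a coordinate, with marginal $\mu^j$, in which $G_k$ acts as $y\mapsto\alpha_ky+\beta_k$. Pass to a subsequence with $(\alpha_k,\beta_k)\to(\alpha,\beta)\in[0,\infty]^2$.

If $\alpha+\beta=\infty$, then $\alpha_kZ_k^j+\beta_k\to\infty$ in probability, because $\mu^j\{0\}=0$. This contradicts non-degeneracy. If $\alpha=0$ and $\beta<\infty$, then for all $\varepsilon,M>0$,
\[
\mu^j[\beta-\varepsilon,\beta+\varepsilon]\ge\liminf_k P[Z_k^j<M]\ge\mu^j[0,M).
\]
So the finite part of $\mu^j$ sits at $\beta$, again a contradiction.

Thus $y\mapsto\alpha y+\beta$ is an increasing affine bijection that preserves the finite part of $\mu^j$. Suppose it is not the identity. Then it has at most one fixed point, and every other point has a neighbourhood whose iterates are disjoint. Such a neighbourhood is a null set, which contradicts non-degeneracy.

(b) The identity passes to the limit at each $x$ for which no $x^j$ and no $(Gx)^j$ is an atom of $\mu^j$. It extends to all $x\ge\bzero$ by right continuity.
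\end{proof}

It is convenient to use the continuous time $s=\log n$. A \emph{norming} is a family $A(s)x=b(s)+c(s)x$, $s\ge0$, with $c(s)>\bzero$ and $b$ non-decreasing. Put
\[
\mu_s=e^sP\big[X>b(s),\ A(s)^{-1}X\in\cdot\,\big],\qquad B(s,r)=A(s)^{-1}A(s+r)\in\cA\quad(r\ge0).
\]
The survival functions $T_s$ of $\mu_s$ satisfy
\begin{equation}\label{eq:shiftT}
T_s\circ B(s,r)=e^{-r}T_{s+r}.
\end{equation}

A \emph{path} is a bounded right continuous step function $\theta(s)=(\gamma(s),\sigma(s))\in\cP$ with finitely many jumps in each bounded interval. A norming is \emph{driven by} this path if it is continuous and $c'=\gamma c$, $b'=\sigma c$ between the jumps. Then
\begin{equation}\label{eq:B}
B(s,r)x=e^{\int_0^r\gamma(s+u)du}\,x+\int_0^r\sigma(s+u)\,e^{\int_0^u\gamma(s+v)dv}\,du .
\end{equation}
In particular $\{B(s,r):s\ge0,\ r\le N\}$ is relatively compact in $\cA$ for each $N$, and $B(s,r)\to\id$ as $r\downarrow0$, uniformly in $s$.

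The following proposition replaces the univariate theory of the minimum.

\begin{prop}\label{prop:norming}
Let $\mu$ be non-degenerate and let \eqref{eq:hda} hold with non-decreasing $b_n$. Then $\Theta(\mu)$ is non-empty and compact. Moreover there is a norming $A$, driven by a path $\theta(\cdot)$, such that
\[
\dist(\theta(s),\Theta(\mu))\to0,\qquad \mu_s\Rightarrow\mu,\qquad A(\log n)^{-1}A_n\to\id .
\]
\end{prop}

\begin{proof}
Let $\hat A(s)=A_{\lfloor e^s\rfloor}$, and define $\hat b$, $\hat B$ and $\hat\mu_s$ accordingly. Then $\hat\mu_s\Rightarrow\mu$.

\emph{Step 1: the norming has small increments.} We claim that
\begin{equation}\label{eq:small}
\hat B(s_k,r_k)\to\id\qquad\text{whenever }s_k\to\infty,\ 0\le r_k\to0 .
\end{equation}
Let $X_k$ have the law of $X$ given $X>\hat b(s_k+r_k)$, and put $Z_k=\hat A(s_k+r_k)^{-1}X_k$. The law of $Z_k$ tends to $\mu$. By monotonicity, the conditioning event is contained in $\{X>\hat b(s_k)\}$. The ratio of the probabilities of these events tends to $1$, so the two conditional laws of $X$ merge in total variation. Hence the law of $\hat B(s_k,r_k)Z_k=\hat A(s_k)^{-1}X_k$ also tends to $\mu$. Lemma \ref{lem:types}(a) gives \eqref{eq:small}.

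\emph{Step 2: small symmetries give generators.} We adapt the classical argument for closed subgroups of Lie groups. Let
\[
\Gamma=\{(\eta,r)\in\cP\times[0,\infty):\ T\circ g_1^\eta=e^{-r}T\}.
\]
This set is closed by Lemma \ref{lem:types}(b), and it is stable under multiplication by non-negative integers. If $(\eta,0)\in\Gamma$ and $Z$ has law $\mu$, then $g^\eta_{-1}Z$ has law $\mu$. So $\eta=0$ by Lemma \ref{lem:types}(a).

Suppose $(\eta_k,r_k)\in\Gamma$ tends to $0$ and $r_k>0$. We claim that $\eta_k/r_k$ is bounded and has all its limit points in $\Theta(\mu)$. Put $N_k=|\eta_k|+r_k$. Every subsequence has a further one along which $(\eta_k,r_k)/N_k\to(\eta,r)\ne0$. Multiplying $(\eta_k,r_k)$ by $\lfloor t/N_k\rfloor$ shows that $t(\eta,r)\in\Gamma$ for all $t\ge0$. Hence $r>0$ and $\eta/r\in\Theta(\mu)$, which proves the claim.

Given $\theta_k\in\Theta(\mu)$, apply the claim to $(r_k\theta_k,r_k)$ with $r_k\to0$ fast enough. It follows that $\Theta(\mu)$ is compact.

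\emph{Step 3: the increments approach generators.} By \eqref{eq:small},
\[
\delta(h):=\limsup_{s\to\infty}|\log\hat B(s,h)|\to0\qquad(h\downarrow0).
\]
So for small $h$ the function $\log\hat B(s,h)$ is eventually bounded. Each of its limit points $\eta$ satisfies $|\eta|\le\delta(h)$, and $(\eta,h)\in\Gamma$ by \eqref{eq:shiftT} and Lemma \ref{lem:types}(b). Step 2 now shows that $\Theta(\mu)\neq\emptyset$ and that
\[
\varepsilon(h):=\limsup_{s\to\infty}\dist\big(h^{-1}\log\hat B(s,h),\Theta(\mu)\big)\to0\qquad(h\downarrow0).
\]

\emph{Step 4: interpolation.} Choose $t_m\uparrow\infty$ so that for $h=1/m$ and $s\ge t_m$ the last distance is at most $\varepsilon(1/m)+1/m$. Put $s_0=0$ and $s_{k+1}=s_k+h_k$, where $h_k=1/m$ if $t_m\le s_k<t_{m+1}$, and $h_k=1$ if $s_k<t_1$. Then $s_k\to\infty$ and $h_k\to0$. The points $\theta_k=h_k^{-1}\log\hat B(s_k,h_k)$ approach $\Theta(\mu)$, so they are bounded. Define
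\[
\theta(s_k+r)=\theta_k,\qquad A(s_k+r)=\hat A(s_k)\,g_r^{\theta_k}\qquad(0\le r<h_k).
\]
This norming is continuous and is driven by $\theta(\cdot)$. Since $g_r^{\theta_k}\to\id$ uniformly in $r\le h_k$, \eqref{eq:small} gives $A(s)^{-1}\hat A(s)\to\id$. Finally, for $s=s_k+r$ and $f\in C(\K)$,
\[
\mu_s(f)=e^r\int_{\{x>g_r^{\theta_k}\bzero\}}f(g^{\theta_k}_{-r}x)\,\hat\mu_{s_k}(dx).
\]
As $\mu(\E^0)=1$, this tends to $\mu(f)$ by the extended continuous mapping theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Proposition \ref{prop:norming} shows that (i) implies (ii), and Lemma \ref{lem:polar} that (ii) implies (iii). Clearly (iv) implies (i).

Assume (iii), write $g_t=g_t^\theta$, and put $Y=g_\tau(W\wedge\tau\bone)$. Then $Y\in(0,\infty)^d$ and $|Y|\le Ce^{C\tau}$, so Lemma \ref{lem:hide} applies. Since $W\wedge\tau\bone\in\aleph_\theta$, \eqref{eq:cross} gives $\{Y>g_s\bzero\}=\{\tau>s\}$. Given this event, $g_{-s}Y$ has the law of $g_\tau(W\wedge(\tau+s)\bone)$, which tends to $\mu$. Thus the vector $X$ of Lemma \ref{lem:hide} satisfies \eqref{eq:hda} with $A_n=g_{\log^+(pn)}$. This proves (iv).
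\end{proof}

\subsection{Domains of attraction}\label{sec:doa}

A continuous norming $A$ defines polar coordinates
\[
R=\sup\{s\ge0:X>b(s)\},\qquad V=A(R)^{-1}X\in\K .
\]
Here $\sup\emptyset=0$, and we set $V=\bzero$ if $R\in\{0,\infty\}$. Note that $\{R>s\}=\{X>b(s)\}$.

\begin{thm}\label{thm:doa}
Let $\mu$ be non-degenerate and have a generator.
\begin{enumerate}[(a)]
\item $X\in\cD(\mu)$ if and only if there are paths $\theta(\cdot),\theta_*(\cdot)$ with
\begin{equation}\label{eq:paths}
\theta_*(s)\in\Theta(\mu)\ \text{ for all }s,\qquad\theta(s)-\theta_*(s)\to0,
\end{equation}
and a norming driven by $\theta(\cdot)$, such that for all $f\in C(\K)$,
\begin{equation}\label{eq:doa}
e^sE[f(V);R>s]-\int_0^\infty e^{-r}S_{\theta_*(s+r)}(f)\,dr\to0\qquad(s\to\infty).
\end{equation}
\item If $\Theta(\mu)=\{\vartheta\}$, then \eqref{eq:doa} reads
\begin{equation}\label{eq:doasimple}
P[R>s]\sim e^{-s},\qquad P[V\in\cdot\mid R>s]\Rightarrow S_\vartheta .
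\end{equation}
Moreover every sequence $A_n$ as in Definition \ref{def:hda} varies regularly: $A_n^{-1}A_{\lfloor nt\rfloor}\to g^\vartheta_{\log t}$ for all $t\ge1$.
\item If $\mu$ has more than one generator, there are $X$ and $A_n$ as in Definition \ref{def:hda} for which $A_n^{-1}A_{2n}$ does not converge.
\end{enumerate}
\end{thm}

Proposition \ref{prop:bivariate} below lists the bivariate laws in case (c). The main part of the proof does not need non-degeneracy, so we state it separately.

\begin{lem}\label{lem:equiv}
For any $\mu$, suppose the paths satisfy \eqref{eq:paths} and $A$ is driven by $\theta(\cdot)$. Then $\mu_s\Rightarrow\mu$ if and only if \eqref{eq:doa} holds for all $f\in C(\K)$.
\end{lem}

\begin{proof}
Both conditions imply $e^sP[R>s]\to1$, so assume this. On $(0,\infty)\times\K$ define
\[
\kappa_s=e^sP[R>s,\ (R-s,V)\in\cdot\,],\qquad\kappa^*_s(dr,dv)=e^{-r}dr\,S_{\theta_*(s+r)}(dv),
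\]
and put $\Delta_s=\kappa_s-\kappa_s^*$. For bounded measurable $F$ and $h,N\ge0$,
\begin{equation}\label{eq:Delta}
\int_{r>h}F(r-h,v)\,d\Delta_s=e^{-h}\int F\,d\Delta_{s+h},\qquad\limsup_{s\to\infty}|\Delta_s|\{r>N\}\le2e^{-N}.
\end{equation}

By the definition of $V$ we have $\mu_s(f)=\int f(B(s,r)v)\,d\kappa_s$. For $\vartheta\in\Theta(\mu)$, Lemma \ref{lem:polar} gives
\[
\mu(f)=\int_0^he^{-r}S_\vartheta(f\circ g_r^\vartheta)\,dr+e^{-h}\mu(f\circ g^\vartheta_h).
\]
Iterating over the intervals on which $\theta_*$ is constant yields $\mu(f)=\int f(B_*(s,r)v)\,d\kappa_s^*$, where $B_*$ is given by \eqref{eq:B} with $\theta_*$ in place of $\theta$. By \eqref{eq:B} and \eqref{eq:paths}, replacing $B_*$ by $B$ changes this integral by $o(1)$.

Consider therefore, for $D=B$ and for $D\equiv\id$, the statement
\begin{equation}\label{eq:PD}
\int f(D(s,r)v)\,d\Delta_s\to0\qquad\text{for all }f\in C(\K).
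\end{equation}
For $D=B$ it says $\mu_s\Rightarrow\mu$, and for $D\equiv\id$ it is \eqref{eq:doa}. Assume it for one choice $D$, and let $D'$ be the other. Both choices satisfy $D(s,h+r)=D(s,h)D(s+h,r)$.

The measures $\Delta_s$ have bounded total variation, so \eqref{eq:PD} holds uniformly on compact subsets of $C(\K)$. Composing such a subset with a compact subset of $\cA$ gives another compact subset. By \eqref{eq:Delta}, for fixed $h>0$,
\begin{align*}
\int_{r\le h}f(D(s,r)v)\,d\Delta_s
&=\int f(D(s,r)v)\,d\Delta_s\\
&\qquad-e^{-h}\int f\big(D(s,h)D(s+h,r)v\big)\,d\Delta_{s+h}\ \to\ 0,
\end{align*}
again uniformly on compact sets of $f$. Apply this at time $s+kh$ to $f\circ D'(s,kh)$. For each fixed $k\ge0$ we obtain
\[
\int_{kh<r\le(k+1)h}f\big(D'(s,kh)\,D(s+kh,r-kh)v\big)\,d\Delta_s\to0 .
\]
Take $h=N/m$ and sum over $k<m$. The integrands differ from $f(D'(s,r)v)$ by an amount that tends to $0$ as $m\to\infty$, uniformly in $s$, $v$ and $r\le N$. Hence $\int_{r\le N}f(D'(s,r)v)\,d\Delta_s\to0$. Letting $N\to\infty$ and using \eqref{eq:Delta} gives \eqref{eq:PD} for $D'$.
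\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:doa}]
(a) If $X\in\cD(\mu)$, take $A$ and $\theta(\cdot)$ from Proposition \ref{prop:norming}. On each step of $\theta(\cdot)$ let $\theta_*$ be a nearest point of $\Theta(\mu)$, and apply Lemma \ref{lem:equiv}. Conversely, that lemma gives \eqref{eq:hda} with $A_n=A(\log n)$.

(b) The first assertion is immediate. For the second, the path of Proposition \ref{prop:norming} converges to $\vartheta$. So $B(s,r)\to g_r^\vartheta$ locally uniformly in $r$, by \eqref{eq:B}. Now use $A(\log n)^{-1}A_n\to\id$.

(c) Let $\theta=\theta_*$ alternate between two generators $\vartheta\ne\vartheta'$ on the intervals $[k,k+1)$, and let $A$ be driven by this path. Given $\tau$, let $W$ have law $S_{\theta(\tau)}$. Put $X=A(\tau)(W\wedge\tau\bone)$. Apply \eqref{eq:cross} within the interval containing $\tau$: almost surely $R=\tau$ and $V=W\wedge\tau\bone$. Since $w\wedge s\bone\to w$ uniformly on the compact space $\K$, \eqref{eq:doa} holds. With $A_n=A(\log n)$, the maps $A_n^{-1}A_{2n}$ equal each of $g^\vartheta_{\log2}$ and $g^{\vartheta'}_{\log 2}$ infinitely often.
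\end{proof}

We now relate these results to standard regular variation. For a continuous norming put $U^j(y)=\exp\sup\{s\ge0:b^j(s)<y\}$ and $U(X)=(U^1(X^1),\dots,U^d(X^d))$.

\begin{prop}\label{prop:standard}
Let $A$ be driven by a path that converges to $\vartheta=(\gamma,\sigma)$, where $\sigma>\bzero$. Put $l^j=-\sigma^j/\gamma^j$ if $\gamma^j>0$, and $l^j=-\infty$ otherwise. The following are equivalent.
\begin{enumerate}[(i)]
\item $\mu_s$ converges weakly to a probability measure carried by $\E^0$.
\item Relation \eqref{eq:doasimple} holds for some probability measure $S_\vartheta$ carried by $\aleph_\vartheta$.
\item $e^sP[A(s)^{-1}X\in\cdot\,]\vto\nu^0$ on $(l,\binfty]$, where $\nu^0(\E^0)=\nu^0(\K)=1$.
\end{enumerate}
They imply that, as $t\to\infty$,
\begin{equation}\label{eq:standard}
tP[U(X)/t\in\cdot\,]\vto\tilde\nu\quad\text{on }\E^0,
\end{equation}
where $\tilde\nu((\bone,\binfty])=1$ and $\tilde\nu(a\,\cdot)=a^{-1}\tilde\nu$ for $a>0$. If $\gamma\ge\bzero$, they are equivalent to \eqref{eq:standard}.
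\end{prop}

\begin{proof}
Write $g_t=g^\vartheta_t$, so that $B(s,r)\to g_r$. If (i) holds with limit $\mu$, then $\vartheta\in\Theta(\mu)$ by \eqref{eq:shiftT} and Lemma \ref{lem:types}(b). If (ii) holds, define $\mu$ by \eqref{eq:rep}. In both cases Lemma \ref{lem:equiv} applies with $\theta_*\equiv\vartheta$, so (i) and (ii) are equivalent.

Restriction to $\E^0$ shows that (iii) implies (i). Assume (i). A continuous $f$ with compact support in $(l,\binfty]$ is supported in $(g_{-N}\bzero,\binfty]$ for some $N$. For large $s$,
\[
e^sEf(A(s)^{-1}X)=e^N\mu_{s-N}\big(f\circ B(s-N,N)^{-1}\big)\to e^N\mu(f\circ g_{-N}).
\]
So there is a vague limit $\nu^0$, and $\nu^0((g_t\bzero,\binfty])=e^{-t}$ for all real $t$. This proves (iii).

For $r\in[0,\infty)^d$ let $\beta_s(r)$ and $\beta(r)$ have components $(B(s,r^j)\bzero)^j$ and $(g_{r^j}\bzero)^j$. Then $\beta_s(r)\to\beta(r)$, and
\begin{equation}\label{eq:UT}
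e^sP[U(X)>e^{s}e^{r}]=T_s(\beta_s(r)).
\end{equation}
Assume (i). By \eqref{eq:rep}, the $j$th marginal of $\mu$ can have atoms only at $\infty$ and at the fixed point of the $j$th component of the flow. So $T$ is continuous at $\beta(r)$, and \eqref{eq:UT} converges to $T(\beta(r))$. Shifting $s$ shows that the left side converges for every $r\in\R^d$, and that the limit has the stated scaling. This is \eqref{eq:standard}.

Conversely, assume \eqref{eq:standard} and $\gamma\ge\bzero$. Every $x\in(0,\infty)^d$ equals $\beta(r)$ for some $r>\bzero$. For small $\varepsilon$ and large $s$ it lies between $\beta_s(r-\varepsilon\bone)$ and $\beta_s(r+\varepsilon\bone)$. The survival function of $\tilde\nu$ is continuous by scaling, so \eqref{eq:UT} gives $T_s(x)\to\tilde\nu((e^r,\binfty])$. This limit tends to $1$ as $x\downarrow\bzero$, and $T_s(\bzero)\to1$. Hence (i) holds.
\end{proof}

\begin{rem}\label{rem:common}
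Suppose that in Definition \ref{def:hda} all components share one norming, and that $\min_jZ^j$ is non-degenerate when $Z$ has law $\mu$. We allow $\mu$ itself to be degenerate. All maps in the proof of Proposition \ref{prop:norming} then act in the same way on each coordinate. For such maps Lemma \ref{lem:types}(a) follows by applying its proof to the minima. So Proposition \ref{prop:norming} holds with $\cP$ and $\Theta(\mu)$ restricted to pairs $(\gamma^0\bone,\sigma^0\bone)$. There is only one such generator, because it is determined by the generalized Pareto law of $\min_jZ^j$.

Hence Proposition \ref{prop:standard} applies, and $U^j(y)\sim1/P[\min_iX^i>y]$ as $y$ increases to the endpoint of the minimum. For $d=2$ and $\gamma^0\ge0$ this is the structure theorem of \cite{MR}. For $\gamma^0<0$, condition \eqref{eq:standard} is too weak by Example \ref{ex:weibull}, and \eqref{eq:doasimple} takes its place.
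\end{rem}

\subsection{Examples}\label{sec:examples}

We first show that the generality of Theorem \ref{thm:structure} is needed. We then examine the Weibull case and the laws with several generators.

\begin{ex}
Take $\gamma=(1,-1)$, $\sigma=\bone$ and $W=\bzero$ in \eqref{eq:rep}. The limit is the law of $(e^\tau-1,1-e^{-\tau})$, which has one component of Fr\'echet type and one of Weibull type.

Next let $\zeta>0$ be any non-constant random variable independent of $\tau$, and let $X=(\tau,\sqrt\tau+\zeta)$. Then \eqref{eq:hda} holds with $b_n=(\log n,\sqrt{\log n})$ and $c_n=\bone$, and $\mu$ is the law of $(\tau,\zeta)$. This corresponds to $\gamma=\bzero$ and $\sigma=(1,0)$. So zero components of $\sigma$ occur even when all thresholds tend to infinity.
\end{ex}

\begin{ex}\label{ex:weibull}
Let $\zeta$ be uniform on $(0,1)$ and let $h:(0,1)\to[1,3]$ be measurable. Let $Y$ be $(1-\zeta,\,1+\zeta h(\zeta))$ with its two components put in random order. Let $X$ be the vector constructed in Lemma \ref{lem:hide}. It satisfies the first order assumptions of \cite[Definition 2.1]{MR}.

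We have $P[X^1\wedge X^2>1-y]=y/5$ for $0\le y\le1$. So $\gamma^0=-1$, and by convergence of types the constants in \eqref{eq:MR} may be taken to be $b_n=1$ and $c_n=5/n$. The transformation $y\mapsto1/P[X^1\wedge X^2>y]$ of \cite{MR} sends the larger component of $Y$ to $\infty$. Thus the standardized convergence \cite[(2.11)]{MR} holds for every $h$. Its spectral measure always puts mass $1/2$ at each of $(1,\infty)$ and $(\infty,1)$.

If $h\equiv a$, then \eqref{eq:MR} holds, and $\nu^0$ is carried by the half-line $\{(-w,aw):w>0\}$ and its mirror image. So the index and the spectral measure of \cite{MR} do not determine $\nu^0$. Our measure $S_\vartheta$, for $\vartheta=(-\bone,\bone)$, retains $a$: it puts mass $1/2$ at each of $(0,1+a)$ and $(1+a,0)$.

If $h(z)=2+\sin\log z$, then for $n\ge5$,
\[
nE\Big[\frac{X^1\vee X^2-1}{c_n};\ X^1\wedge X^2>1-c_n\Big]=\int_0^1w\,h(c_nw)\,dw=1+\operatorname{Im}\frac{e^{i\log c_n}}{2+i}.
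\]
The variable on the left lies in $[0,3]$ on the given event, so \eqref{eq:MR} would make this sequence converge. It does not converge. Hence the standardized convergence does not imply HDA.
\end{ex}

Write $\bar G_\xi(y)=(1+\xi y)_+^{-1/\xi}$, with $\bar G_0(y)=e^{-y}$. The two families below correspond to the independence and Clayton copulas, whose invariance under truncation is well known; see \cite{CJ}.

\begin{prop}\label{prop:bivariate}
Let $d=2$. A non-degenerate $\mu$ has more than one generator if and only if, for some $a_1,a_2>0$, either
\[
T(x)=\bar G_{\xi_1}(x^1/a_1)\,\bar G_{\xi_2}(x^2/a_2)\qquad(\xi_1,\xi_2\in\R)
\]
or
\[
T(x)=\bar G_\xi(x^1/a_1+x^2/a_2)\qquad(\xi\ge-1).
\]
\end{prop}

\begin{proof}
In both families $\sigma=a_je_j$ gives a generator for $j=1,2$. Take $\gamma=\xi_je_j$ in the first family and $\gamma=\xi\bone$ in the second.

For the converse we work with distributions on $(0,\infty)^2$, where $-\partial_1T$ and $-\partial_2T$ are non-negative measures. Let $\mathcal N$ be the space of fields $p_1(x^1)\partial_1+p_2(x^2)\partial_2$, with affine $p_j$, that annihilate $T$. A non-zero element of $\mathcal N$ has both coefficients non-zero. Indeed, if $p_j\partial_jT=0$ with $p_j\not\equiv0$, then the $j$th marginal has no support in $(0,\infty)$ outside the zero of $p_j$.

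Differentiating \eqref{eq:gen} gives $DT=-T$, where $D=q_1\partial_1+q_2\partial_2$ and $q_j=\sigma^j+\gamma^jx^j$. Subtracting the field of a second generator gives a non-zero $N=p_1\partial_1+p_2\partial_2\in\mathcal N$. The commutator of $D$ with any element of $\mathcal N$ lies in $\mathcal N$. So $N'=[D,N]=k_1\partial_1+k_2\partial_2\in\mathcal N$, where $k_j=q_jp_j'-p_jq_j'$ is constant.

Suppose $N'\ne0$. The field $[D,N']+\gamma^1N'=(\gamma^1-\gamma^2)k_2\partial_2$ lies in $\mathcal N$, so $\gamma^1=\gamma^2=:\xi$. Since $N'T=0$ and the measures $-\partial_jT$ are non-zero, $k_1k_2<0$. By right continuity $T(x)=\phi(x^1/|k_1|+x^2/|k_2|)$ for some non-increasing $\phi$. Evaluating \eqref{eq:gen} at $\bzero$ shows that $\phi(y)=\bar G_\xi(y/a)$ for some $a>0$. Rectangles have non-negative mass, so $\phi$ is convex, and thus $\xi\ge-1$.

Suppose $N'=0$. Then $q_j=\lambda_jp_j$ for constants $\lambda_j$. Applying $D-\lambda_2N$ and $D-\lambda_1N$ to $T$ gives $\ell_j(x^j)\partial_jT=-T$ for $j=1,2$, with affine $\ell_j\not\equiv0$. Hence $T=0$ wherever some $\ell_j<0$. Since $T(\bzero+)=1$, both $\ell_j$ are positive just to the right of $0$. On the rectangle where both are positive, $T$ is a constant times $\prod_j\exp(-\int dx^j/\ell_j)$. Boundedness forces $\ell_j(0)>0$. Writing $\ell_j(y)=a_j+\xi_jy$ gives the first family.
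\end{proof}

\section{Hidden domain of attraction with general thresholds}\label{sec:general}

We now drop monotonicity. Translations are enough to show what changes, so we consider
\begin{equation}\label{eq:transl}
nP[X-b_n\in\cdot\,]\vto\nu\qquad\text{in }M_+(\F),\qquad b_n\to\binfty .
\end{equation}
For $e^X$ this is the limit relation of hidden regular variation, with a separate scaling sequence for each component. If $\nu(\E^0)=\nu(\K)=1$, then \eqref{eq:transl} implies \eqref{eq:hda} with $c_n=\bone$ and with $\mu$ the restriction of $\nu$ to $\E^0$.

\subsection{A universal distribution}

\begin{thm}\label{thm:universal}
Let $\omega_n\to\infty$. There is a vector $X$ in $\R^d$ with the following properties.
\begin{enumerate}[(i)]
\item Its components are standard exponential and pairwise asymptotically independent.
\item For some $C>0$ and all $x\in\R^d$, $\ nP[X>x+d^{-1}(\log n)\bone]\to Ce^{-(x^1+\dots+x^d)}$.
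\item For every $\nu\in M_+(\F)$, relation \eqref{eq:transl} holds for some sequence $b_n=d^{-1}(\log n)\bone+o(\omega_n)$.
\end{enumerate}
\end{thm}

\begin{rem}
By (i) and (ii), $X$ has the same classical limit as a vector with independent components and, up to a constant, the same standard hidden limit. Yet by (iii) it satisfies \eqref{eq:hda} for every $\mu$.

The error $o(\omega_n)$ cannot be improved to $O(1)$. With a bounded error, $b_{2n}-b_n$ has a limit point $h$, and then $\nu(\cdot+h)=\nu/2$. This excludes every non-zero finite $\nu$.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
We place small copies of a dense family of measures at sites near the diagonal. Sites with similar weights are made incomparable in the componentwise order, so that an orthant based at one site sees essentially one copy.

\emph{Step 1: the sites.} The space $M_+(\F)$ is separable and metrizable. Measures with a bounded density and bounded support in $\R^d$ are dense in it. Choose a dense sequence $\lambda_i$ of such measures. By inserting zero measures we may assume that $\lambda_i$ is carried by $[-i,i]^d$, and that its mass and its marginal densities are at most $i$.

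Choose positive integers $m(k)\uparrow\infty$ with $m(k+1)\le m(k)+1$, so slowly that $m(k)^3=o(k)$ and $m(\lfloor\log n\rfloor)^3=o(\omega_n)$. Since $m(l)\le m(k)(1+l-k)$ for $l\ge k$,
\begin{equation}\label{eq:tailsum}
\sum_{l\ge k}m(l)^2e^{-l}\le C\,m(k)^2e^{-k}.
\end{equation}

For $1\le i\le m(k)$ we choose integers $a_{k,i}$, in lexicographic order of $(k,i)$. With $m=m(k)$, we require that $5m\le a_{k,i}\le45dm^3$ and that
\begin{equation}\label{eq:sep}
|a_{k,i}-a_{l,i'}|\ge5m\quad\text{for all earlier }(l,i')\text{ with }l\ge k-3dm .
\end{equation}
There are at most $4dm^2$ such earlier pairs, and each excludes fewer than $10m$ integers. So a choice is possible. Put
\[
z_{k,i}=\Big(\frac kd+m(k)\Big)\bone+a_{k,i}(e_1-e_2),\qquad
\Lambda=\sum_{k\ge k_0}\ \sum_{i\le m(k)}e^{-k}\lambda_i(\cdot-z_{k,i}).
\]
We call the term with index $(k,i)$ a \emph{piece of level $k$}.

\emph{Step 2: the law of $X$.} If $k_0$ is large, every piece of level $k$ lies in $(0,2k/3]^d$. Enlarging $k_0$ if necessary, each marginal $\Lambda^j$ has a density on $(0,\infty)$ that is bounded at $y$ by
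\[
\sum_{k\ge k_0\vee(3y/2)}m(k)^2e^{-k}\le e^{-4y/3}\sum_{k\ge k_0}m(k)^2e^{-k/9}\le\tfrac12e^{-4y/3}.
\]
Let $\rho^j$ be the standard exponential law minus $\Lambda^j$. These are non-negative measures with a common mass $a>0$, and $\rho^j(y,\infty)\sim e^{-y}$. Let $X$ have law
\[
\Lambda+a^{1-d}\,\rho^1\times\dots\times\rho^d .
\]
Its margins are standard exponential, and $P[X^i>y,X^j>y]=O(e^{-4y/3})$ for $i\ne j$. This proves (i).

On a piece of level $k$ the second coordinate is at most $k/d-3m(k)$. So a piece can charge $(y\bone,\binfty]$ only if $k>dy+3dm(k)$. Applying \eqref{eq:tailsum} at the least such $k$ gives $\Lambda((y\bone,\binfty])=o(e^{-dy})$. This proves (ii).

\emph{Step 3: each site sees one piece.} Let $x$ be a point in the support of a piece $(l,i')\ne(k,i)$. The first two coordinates give
\[
\min_j(x-z_{k,i})^j\le\frac{l-k}d+2m(l)-m(k)-|a_{l,i'}-a_{k,i}| .
\]
If $l\le k+m(k)$, the right side is at most $-2m(k)$. For $l<k-3dm(k)$ this holds because the first term is below $-3m(k)$. For the remaining $l$, \eqref{eq:sep} gives $|a_{l,i'}-a_{k,i}|\ge5\,(m(k)\vee m(l))$, which suffices.

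Fix $D>0$ and consider the orthant $[z_{k,i}-D\bone,\binfty]$. For large $k$, no other piece of level at most $k+m(k)$ charges it. By \eqref{eq:tailsum}, the higher levels have total mass at most $Cm(k)^2e^{-k-m(k)}$. The product part gives the orthant mass at most $a^{1-d}e^{-k-dm(k)+dD}$. Therefore
\begin{equation}\label{eq:local}
e^kP[X-z_{k,i}\in\cdot\,]-\lambda_i\to0\qquad(k\to\infty)
\end{equation}
in total variation on $[-D,\infty]^d$, uniformly in $i\le m(k)$.

\emph{Step 4: the thresholds.} Let $\nu\in M_+(\F)$. Put $k_n=\lfloor\log n\rfloor$ and $t_n=e^{k_n}/n\in[e^{-1},1]$. Choose $i_n\le m(k_n)$ so that $\lambda_{i_n}$ is closest to $t_n\nu$. The set $\{t\nu:e^{-1}\le t\le1\}$ is compact, so this distance tends to $0$. Put $b_n=z_{k_n,i_n}$ for large $n$.

Along any subsequence with $t_n\to t$ we have $\lambda_{i_n}\vto t\nu$, and then \eqref{eq:local} gives $nP[X-b_n\in\cdot\,]\vto\nu$. So \eqref{eq:transl} holds. Finally $b_n-d^{-1}(\log n)\bone=O(m(k_n)^3)=o(\omega_n)$.
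\end{proof}

\subsection{Thresholds with vanishing steps}

The thresholds just constructed make large jumps. It is natural to ask whether forbidding jumps restores a scaling property.

For a non-zero $\nu\in M_+(\F)$, let $H$ be the set of $h\in\R^d$ such that $\nu(\cdot+h)=e^{-\chi(h)}\nu$ for some real $\chi(h)$. Translation is vaguely continuous, so $H$ is a closed subgroup of $\R^d$ and $\chi$ is a continuous homomorphism. Let $L$ be the largest linear subspace contained in $H$. Then $\chi$ is linear on $L$.

\begin{thm}\label{thm:steps}
Let $\nu\in M_+(\F)$ be non-zero and carried by $\R^d$. Relation \eqref{eq:transl} holds for some $X$ and some thresholds with $b_{n+1}-b_n\to\bzero$ if and only if at least one of the following holds:
\begin{enumerate}[(a)]
\item $L$ contains a non-zero vector $v\ge\bzero$;
\item $\dim L\ge2$.
\end{enumerate}
In that case $X$ can be chosen multivariate regularly varying, with identically distributed and asymptotically independent components.
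\end{thm}

\begin{rem}
The proof shows that $\chi(v)>0$ in case (a). After rescaling $v$ we get $\nu(\cdot+tv)=e^{-t}\nu$, which is \eqref{eq:gen} with $\theta=(\bzero,v)$. For $d=2$, (b) implies (a), so vanishing steps do force the structure of Section \ref{sec:increasing}. For $d\ge3$ they do not; see Example \ref{ex:planes}.
\end{rem}

\begin{proof}[Proof of Theorem \ref{thm:steps}]
\emph{Necessity.} Suppose $m_k,n_k\to\infty$ and $b_{m_k}-b_{n_k}\to h$. The law of $X-b_{m_k}$ tends vaguely to $\nu$ when multiplied by $m_k$, and to $\nu(\cdot+h)$ when multiplied by $n_k$. Both limits are non-zero, so they are proportional. Thus $h\in H$.

By the structure of closed subgroups of $\R^d$, there is $\delta>0$ such that every $h\in H$ with $|h|\le\delta$ lies in $L$. Choose $n_0$ beyond which all steps of $b_n$ are shorter than $\delta$. Let $n_{k+1}>n_k$ be the \emph{last} $n$ with $|b_n-b_{n_k}|\le\delta$, and put $h_k=b_{n_{k+1}}-b_{n_k}$. Then
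\[
|h_k|\to\delta,\qquad|h_k+h_{k+1}|>\delta .
\]
All limit points of $h_k$ lie in $L$, so $\dim L\ge1$. If $\dim L=1$, the only possible limit points are two opposite vectors. The second relation prevents $h_k$ from switching between them for large $k$. So $h_k\to v$ for some non-zero $v\in L$. Then $b_{n_k}/k\to v$, and $b_n\to\binfty$ gives $v\ge\bzero$.

\emph{Sufficiency.} We restrict $\nu$ to a tube around a curve in $L$ and lift the tube slowly in the direction $\bone$.

\emph{Step 1: the curve.} Let $h\in L$ be non-zero with $h\ge\bzero$. As $\nu$ is Radon and carried by $\R^d$, we have $\nu((x+th,\binfty])\to0$ as $t\to\infty$, for each $x\in\R^d$. So $\chi(h)>0$. By compactness there is $\kappa>0$ with
\begin{equation}\label{eq:cone}
\max\big(\chi(h),\,-\min_jh^j\big)\ge\kappa|h|\qquad(h\in L).
\end{equation}
We need a unit speed curve $y:[0,\infty)\to L$ with $y(0)=\bzero$ such that
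\begin{enumerate}[(1)]
\item $\chi(y(t))$ is non-decreasing;
\item $\min_jy^j(t)\ge-C(1+t^{2/3})$;
\item for large $t$, if $|y(u)-y(t)|\le t^{1/4}$ then $|u-t|\le2|y(u)-y(t)|$.
\end{enumerate}
In case (a) take $y(t)=tv/|v|$.

In case (b) choose orthonormal $v,w\in L$ with $\chi(v)=0\le\chi(w)$, and put $a_k=(-1)^kk^2$. In its $k$th stage, $k\ge0$, the curve runs along two segments,
\[
a_kv+k^2w\ \longrightarrow\ a_{k+1}v+k^2w\ \longrightarrow\ a_{k+1}v+(k+1)^2w .
\]
Property (1) is clear. During stage $k$, the time $t$ has order $k^3$ and $|y(t)|=O(k^2)$, which gives (2). Adjacent segments are perpendicular, and a segment of stage $k\ge1$ is at distance at least $k$ from all non-adjacent segments. This gives (3).

\emph{Step 2: the measure.} Put
\[
q(t)=t^{3/4},\qquad z(t)=y(t)+q(t)\bone,\qquad\ell(t)=\chi(y(t))+q(t).
\]
Then $z(t)\to\binfty$ by (2), and $\ell-q$ is non-decreasing by (1). Choose a continuous non-decreasing function $M(t)\to\infty$ with $0\le M(t)\le t^{1/8}$ and $\nu\{|x|\le M(t)+1\}\le C(1+t)$.

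Let $\Omega$ be the set of $x$ with $|x-y(u)|\le M(u)$ for some $u\ge0$, and let $u(x)$ be the least such $u$. The sets $\{u(x)\le t\}$ are closed, so $u(\cdot)$ is measurable. Let $\nu'(dx)=e^{-q(u(x))}1_\Omega(x)\,\nu(dx)$, and let $\Lambda$ be the image of $\nu'$ under $x\mapsto x+q(u(x))\bone$.

The set $\{t\le u(x)\le t+1\}$ lies within distance $M(t+1)+1$ of $y(t)$. So its $\nu'$-measure is at most $C(2+t)e^{-\ell(t)}$. It follows that $\Lambda$ is finite and has a finite first moment. For $t\ge1$ it also follows that
\begin{equation}\label{eq:far}
\nu'\{u(x)\ge t\}\le Ce^{-\ell(t)}\sum_{i\ge0}(2+t+i)\,e^{q(t)-q(t+i)}\le Ct^2e^{-\ell(t)} .
\end{equation}

\emph{Step 3: convergence.} We show that $e^{\ell(t)}\Lambda(z(t)+\cdot\,)\vto\nu$. Let $f$ be continuous on $\F$ with support in $[-D,\infty]^d$. Since $\nu(\cdot+y(t))=e^{-\chi(y(t))}\nu$,
\begin{equation}\label{eq:tube}
e^{\ell(t)}\int f(x-z(t))\,\Lambda(dx)=\int_{\Omega-y(t)}e^{-\Delta}f(x+\Delta\bone)\,\nu(dx),
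\end{equation}
where $u=u(x+y(t))$ and $\Delta=q(u)-q(t)$.

Define $t'$ by $\ell(t')=\ell(t)+t^{1/8}$. Then $t'\le2t$ for large $t$. By \eqref{eq:far}, the region $u\ge t'$ contributes $O(t^2e^{-t^{1/8}})$ to \eqref{eq:tube}.

On the region $u<t'$ put $h=y(u)-y(t)$. The numbers $\chi(h)$ and $\Delta$ cannot have opposite signs, and their sum is $\ell(u)-\ell(t)$. So each is at most $t^{1/8}$. Also $|x-h|\le M(u)\le(2t)^{1/8}$. Hence, wherever the integrand is non-zero,
\[
\min_jh^j\ge-D-t^{1/8}-(2t)^{1/8}.
\]
Now \eqref{eq:cone} gives $|h|=O(t^{1/8})$, and (3) gives $|u-t|=O(t^{1/8})$. So $\Delta=O(t^{-1/8})$, uniformly in such $x$. On this region the integrand is therefore eventually dominated by a multiple of the indicator of $[-D-1,\infty)^d$, which is $\nu$-integrable.

Fix $x\in\R^d$. For large $t$ we have $|x|\le M(t)$, so $x+y(t)\in\Omega$ and $u\le t$. Then $|h|\le2M(t)$, and (3) again gives $\Delta\to0$. By dominated convergence, \eqref{eq:tube} tends to $\nu(f)$.

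\emph{Step 4: the thresholds.} Apply Lemma \ref{lem:hide} to the normalized restriction of $\Lambda$ to $(0,\infty)^d$. We obtain $X$ whose law equals $a\Lambda$ on $(0,\infty)^d$, for some $a>0$. For large $n$ define $t_n$ by $\ell(t_n)=\log(an)$, and put $b_n=z(t_n)$. Step 3 gives \eqref{eq:transl}. We have $q(t_n)\le\log(an)$ and $0\le q(t_{n+1})-q(t_n)\le1/n$. So $t_{n+1}-t_n=O(n^{-1}(\log n)^{1/3})$, and $b_{n+1}-b_n\to\bzero$.
\end{proof}

\subsection{An example}

\begin{ex}\label{ex:planes}
Let $d\ge3$. Let $\nu$ be surface measure on the two hyperplanes $\sum_jx^j=1$ and $\sum_jx^j=2$, normalized so that $\nu(\E^0)=1$. It is Radon on $\F$, and $\dim L=d-1\ge2$. By Theorem \ref{thm:steps}, its restriction $\mu$ to $\E^0$ is a non-degenerate limit in \eqref{eq:hda}, with $c_n=\bone$, $b_n\to\binfty$ and $b_{n+1}-b_n\to\bzero$.

This $\mu$ has no generator. The flow of a generator would be tangent to both hyperplanes, so the affine function $\sum_j(\sigma^j+\gamma^jx^j)$ would vanish on both. That forces $\gamma=\sigma=\bzero$. By Theorem \ref{thm:structure}, no vector is attracted to $\mu$ along non-decreasing thresholds, whatever the scales.
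\end{ex}

\section{Conclusion}\label{sec:conclusion}

For non-degenerate limits, the semi-parametric structure of HDA needs neither a common norming nor an assumption of regular variation, and it holds in every dimension. It is enough that the thresholds do not decrease. Some condition on the thresholds is indispensable, since otherwise a single distribution can have every limit.

Two matters are left open. Theorem \ref{thm:steps} covers translations and limits without mass at infinity; we have not treated general affine normings with vanishing steps. We have also not addressed estimation. Example \ref{ex:weibull} shows that in the Weibull case an estimator of the full limit must use the values of components beyond the endpoint of the minimum. Their ranks among the minima are not enough.

\end{document}
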